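# A Short Proof of the Finite-Time Bound for Incremental Policy Mirror Descent in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit incremental policy mirror descent, which seeks one policy for $N$ reinforcement learning tasks while evaluating a single task per iteration. Bai and Doan (2024) state an $\mathcal O(\ln k/\sqrt k)$ bound for this method, assuming that every task is drawn once or more in any $\tau$ consecutive iterations. Their statement needs two corrections: a maximum over the iterates should be a minimum, and for $\tau>N$ unequal task frequencies must be excluded or compensated. We show that both corrections are necessary, and we prove the corrected theorem by a one-step estimate and summation by parts. The proof covers the original method on balanced schedules, and it covers every schedule allowed by the original assumption after a rescaling of the steps. Our bound is smaller than the published one, with cubic instead of quartic dependence on the horizon. For $\tau=N$ it also holds at the last iterate.

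**Keywords:** Multi-Task Reinforcement Learning, Policy Mirror Descent, Incremental Methods

## 1 Introduction

In multi-task reinforcement learning (MTRL), one policy has to serve several tasks. A policy gradient step on the total value requires one policy evaluation per task, which is costly when the tasks are many. The incremental policy mirror descent (IPMD) method of Bai and Doan (2024) avoids this cost by evaluating one task at a time. Their main result, Theorem 5, bounds its optimality gap after $k$ iterations when each of the $N$ tasks appears in every window of $\tau$ iterations.

The purpose of this paper is to give a simpler proof of that bound. The statement as printed cannot be proved, because it is false for two independent reasons. First, it bounds the *largest* gap among the first $k$ iterates by a quantity that tends to zero. The *smallest* gap is evidently intended. Second, when $\tau>N\ge2$, one task may be drawn more often than another, and IPMD can then converge to the worst policy. Section 5 exhibits both failures with one state and two actions.

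**Contribution:** We prove the bound for the smallest gap, with a smaller right-hand side, in two settings.

- The first is unmodified IPMD on a balanced schedule. Balance is automatic when $\tau=N$ or $N=1$, and these are exactly the cases in which the original assumption suffices by itself.
- The second is an arbitrary schedule satisfying the original assumption, with each step scaled by the time since its task was last drawn.

One short argument handles both. It does without the three-point lemma, Pinsker's inequality, the policy improvement lemma, and the recursion over delayed iterates used in the original analysis. All estimates are proved from the definitions. For $\tau=N$ we also deduce the same bound for the last iterate.

### 1.1 Related Works

The closest work is Bai and Doan (2024), and we know of no other proof or correction of their theorem. Their analysis builds on that of policy mirror descent by Lan (2023). Decentralized and federated methods for MTRL, such as those of Zeng et al. (2021) and Zhu et al. (2024), use all the tasks in each round and so do not cover IPMD.

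Our one-step estimate views the update as exponential weights at each state and combines this with the performance difference identity of Kakade and Langford (2002). This approach is due to Even-Dar et al. (2009); see also the regret lemma for natural policy gradient in Agarwal et al. (2021). The variance calculation in its proof is the standard proof of the lemma of Hoeffding (1963).

The other ideas come from finite-sum optimization. Lu et al. (2022) measure the quality of an ordering by the errors accumulated over consecutive iterations, and our imbalance parameter is a counting version of this measure. In federated learning, unequal participation is known to change the objective. Wang and Ji (2024) correct for it using averaged waiting times, and our rescaling is a deterministic variant that uses only the latest waiting time. The passage to the last iterate is the tail-averaging argument of Shamir and Zhang (2013), in the weighted form used by Defazio et al. (2023). What is new here is the resulting proof for IPMD and the corrected statement.

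## 2 Multi-Task Reinforcement Learning

Task $i\in\{1,\dots,N\}$ is a Markov decision process $(\mathcal S,\mathcal A,\mathcal P,\mathcal R^i,\gamma)$ with finitely many states and actions, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Only the reward depends on $i$. Put $H=1/(1-\gamma)$. The value functions of a policy $\pi$ take values in $[0,H]$ and satisfy

$$Q^i_\pi(s,a)=\mathcal R^i(s,a)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)V^i_\pi(s'),\qquad V^i_\pi(s)=\langle Q^i_\pi(s,\cdot),\pi(\cdot\mid s)\rangle. \tag{1}$$

Let $\pi^\star$ be an optimal policy for the reward $\sum_i\mathcal R^i$, and let $\rho^\star$ be a stationary state distribution of $\pi^\star$. The objective is

$$f(\pi)=\sum_{i=1}^N f^i(\pi),\qquad f^i(\pi)=\mathbb E_{s\sim\rho^\star}[V^i_\pi(s)],$$

and $\pi^\star$ maximizes it.

For a policy $\mu$ with state transition matrix $P_\mu$, let $d_\mu=(1-\gamma)\sum_{n\ge0}\gamma^n\rho^\star P_\mu^n$ be its discounted state distribution. Then

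$$d_\mu=(1-\gamma)\rho^\star+\gamma\, d_\mu P_\mu,\qquad d_{\pi^\star}=\rho^\star. \tag{2}$$

Finally, write $D^\mu_\pi(s)=\sum_a\mu(a\mid s)\ln\frac{\mu(a\mid s)}{\pi(a\mid s)}$ for the Kullback–Leibler divergence.

## 3 Incremental Policy Mirror Descent

Algorithm 1 states the method with an optional weight $w_t$ on each step. The choice $w_t\equiv1$ is exactly the method of Bai and Doan (2024).

> **Algorithm 1** Incremental Policy Mirror Descent (IPMD)
>
> **Input:** a policy $\pi_0$ and step sizes $\alpha_t=2/\sqrt{t+\tau+1}$.
>
> **For** $t=0,1,2,\dots$
>
> 1. Draw a task $i_t$, choose a weight $w_t>0$, and set $\eta_t=w_t\alpha_t$.
> 2. Compute $Q^{i_t}_{\pi_t}$.
> 3. At every state $s$, set
>
> $$\pi_{t+1}(a\mid s)\ \propto\ \pi_t(a\mid s)\exp\big(\eta_tQ^{i_t}_{\pi_t}(s,a)\big). \tag{3}$$

Update (3) is the closed form of the mirror descent step. Indeed, the objective of that step, $\eta_t\langle Q^{i_t}_{\pi_t}(s,\cdot),\mu(\cdot\mid s)\rangle-D^\mu_{\pi_t}(s)$, equals $-D^\mu_{\pi_{t+1}}(s)$ plus a term independent of $\mu$.

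The original hypothesis on the schedule $(i_t)$ is the following.

**Assumption 1** *For some integer $\tau\ge N$, every $\tau$ consecutive terms of $(i_t)$ include all $N$ tasks.*

What governs convergence is how evenly the tasks are weighted. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$ and let $\mathbf 1$ be their sum. We define the *imbalance* $L$ by

$$z_t=\frac1N\mathbf 1-w_te_{i_t},\qquad L=\sup_{0\le j\le k}\|z_j+\dots+z_k\|_1 .$$

We call a schedule *balanced* if $L\le2\tau$ for $w_t\equiv1$. For other schedules we use the *waiting-time weights*

$$w_t=\frac{t-\tau^{i_t}_{t-1}}{N}, \tag{4}$$

where $\tau^i_t$ is the last time $u\le t$ with $i_u=i$, or $-1$ if there is none. These weights require one stored integer per task. On a cyclic schedule they equal $1$ after the first pass.

We need two lemmas, proved in Appendices 6.1 and 6.2. The first describes a single step.

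**Lemma 1** *Fix a policy $\mu$. Define $y_t\in[-1,1]^N$ and $D_t\ge0$ by*

$$y^i_t=(1-\gamma)\big[f^i(\mu)-f^i(\pi_t)\big],\qquad D_t=\mathbb E_{s\sim d_\mu}\big[D^\mu_{\pi_t}(s)\big],$$

*and suppose that $D_0<\infty$. Then for all $t\ge0$,*

$$\eta_t\,y_t^{i_t}\le D_t-D_{t+1}+\frac{\eta_t^2H^2}{8},\qquad \|y_{t+1}-y_t\|_\infty\le\frac{\eta_tH^2}{4}.$$

The second concerns only the schedule.

**Lemma 2** *Let Assumption 1 hold.*

*(a) A schedule is balanced if it splits into consecutive blocks of length at most $\tau$, each containing all tasks equally often. This includes cyclic order, reshuffling after each pass, and every schedule with $\tau=N$ or $N=1$.*

*(b) For every schedule, the weights (4) satisfy $w_t\le\tau$, $L\le\tau$, and $\sum_{t=0}^kw_t\alpha_t^2\le\sum_{t=0}^k\alpha_t^2$ for all $k$.*

## 4 Main Results

Write

$$\Delta_t=f(\pi^\star)-f(\pi_t)\ge 0,\qquad D^\star=\mathbb E_{s\sim\rho^\star}\big[D^{\pi^\star}_{\pi_0}(s)\big],\qquad S_k=\sqrt{k+\tau+2}-\sqrt{\tau+3}.$$

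We take $k\ge2$ and $D^\star<\infty$, since otherwise the bounds below are vacuous. Theorem 5 of Bai and Doan (2024) asserts that, under Assumption 1 and with $w_t\equiv1$, the quantity $\max_{1\le t\le k}\Delta_t$ is at most

$$B_k=\frac{2\Delta_0+ND^\star}{4(1-\gamma)S_k}+\frac{N\gamma\sqrt\tau+N(1+\gamma)\tau\,(1+\ln(k+\tau))}{(1-\gamma)^4S_k}.$$

The corrected theorem reads as follows.

**Theorem 3** *Let Assumption 1 hold, and run Algorithm 1 either*

*(a) with $w_t\equiv1$ on a balanced schedule, or*

*(b) with the weights (4) on an arbitrary schedule.*

*Then for every $k\ge2$,*

$$\min_{1\le t\le k}\Delta_t\ \le\ E_k:=\frac{ND^\star}{4(1-\gamma)S_k}+\frac{N\tau\,(1+\ln(k+\tau))}{(1-\gamma)^3S_k}\ \le\ B_k. \tag{5}$$

**Remark 4** *The proof bounds the average of $\Delta_1,\dots,\Delta_k$ with weights proportional to $\alpha_t$, which is stronger than (5). It applies to each realized schedule, so the tasks may be drawn randomly or adaptively. The threshold $2\tau$ in the definition of balance serves only to match the constants in $B_k$: for $w_t\equiv1$, inequality (6) below gives the rate $\mathcal O(\ln k/\sqrt k)$ whenever $L$ is finite.*

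**Proof** Take $\mu$, $y_t$ and $D_t$ as in Lemma 1, and let $0\le j\le k$. By the definition of $z_t$,

$$\frac{1-\gamma}{N}\sum_{t=j}^k\alpha_t\big[f(\mu)-f(\pi_t)\big]=\sum_{t=j}^k\eta_t\,y_t^{i_t}+\sum_{t=j}^k\langle\alpha_tz_t,y_t\rangle .$$

By Lemma 1 and telescoping, the first sum on the right is at most $D_j+\frac{H^2}{8}\sum_{t=j}^k\eta_t^2$.

For the second sum, let $c_t=\sum_{u=t}^k\alpha_uz_u$. Since the step sizes decrease, $c_t$ is a nonnegative combination of the sums $z_t+\dots+z_m$, $t\le m\le k$, with coefficients adding up to $\alpha_t$. Hence $\|c_t\|_1\le L\alpha_t$. Summation by parts and Lemma 1 give

$$\sum_{t=j}^k\langle\alpha_tz_t,y_t\rangle=\langle c_j,y_j\rangle+\sum_{t=j}^{k-1}\langle c_{t+1},y_{t+1}-y_t\rangle\le L\alpha_j\|y_j\|_\infty+\frac{LH^2}{4}\sum_{t=j}^k\alpha_t\eta_t .$$

Adding the two estimates, we obtain

$$\frac{1-\gamma}{N}\sum_{t=j}^k\alpha_t\big[f(\mu)-f(\pi_t)\big]\le D_j+L\alpha_j\|y_j\|_\infty+\frac{H^2}{8}\sum_{t=j}^k(w_t+2L)\,w_t\alpha_t^2 . \tag{6}$$

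It remains to insert the constants. Put $\ell=\ln(k+\tau)$. Comparison with integrals gives

$$\sum_{t=1}^k\alpha_t\ge4\big(\sqrt{k+\tau+2}-\sqrt{\tau+2}\big)\ge4S_k,\qquad \sum_{t=0}^k\alpha_t^2\le4\ell+\frac{4}{k+\tau+1}\le 1+4\ell. \tag{7}$$

In both cases of the theorem, $w_t\le\tau$, $L\le2\tau$, and $\sum_{t=0}^k w_t\alpha_t^2\le\sum_{t=0}^k\alpha_t^2$. This holds by definition in case (a) and by Lemma 2(b) in case (b). Apply (6) with $\mu=\pi^\star$ and $j=0$, noting that $D_0=D^\star$ by (2) and that $\alpha_0\le\sqrt2$:

$$\frac{1-\gamma}{N}\sum_{t=0}^k\alpha_t\Delta_t\le D^\star+2\sqrt2\,\tau+\frac58\tau H^2(1+4\ell)\le D^\star+4\tau H^2(1+\ell).$$

The sum on the left is at least $4S_k\min_{1\le t\le k}\Delta_t$, which proves the first inequality in (5). The second holds term by term. ∎

Although the maximum in the printed statement cannot be kept, when $\tau=N$ it can simply be deleted. Appendix 6.3 derives this from (6).

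**Corollary 5** *If Assumption 1 holds with $\tau=N$ and $w_t\equiv1$, then $\Delta_k\le E_k\le B_k$ for every $k\ge2$.*

## 5 Counterexample

We now show that neither correction can be omitted. Note that $B_k\to0$ as $k\to\infty$ for any fixed instance.

**Proposition 6** *For every $N\ge2$ and $\gamma\in(0,1)$ there is an instance with one state, two actions and uniform $\pi_0$ on which Algorithm 1 with $w_t\equiv1$ behaves as follows.*

*(a) For every schedule, $\max_{1\le t\le k}\Delta_t>B_k$ for all large $k$.*

*(b) For every $\tau>N$, some schedule satisfying Assumption 1 gives $\Delta_t\ge H/20$ for all $t$.*

**Proof** Call the actions $a$ and $b$. Let $\mathcal R^1(a)=0.7$ and $\mathcal R^2(a)=0.2$, and let all other rewards equal $0.5$. Then $\pi^\star$ plays $b$, $D^\star=\ln2$, and $\Delta_t=H\pi_t(a)/10$. By (3), $\pi_1(a)>0$. Thus $\Delta_1>0$, which proves (a).

For (b), repeat the pattern $1,1,2,\dots,N$. Its length is $N+1\le\tau$, so Assumption 1 holds. As there is only one state, (1) and (3) show that the log-odds $\lambda_t=\ln(\pi_t(a)/\pi_t(b))$ satisfy

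$$\lambda_0=0,\qquad\lambda_{t+1}-\lambda_t=\alpha_t\big[\mathcal R^{i_t}(a)-\mathcal R^{i_t}(b)\big].$$

In a period starting at time $t$, the increments are $0.2\alpha_t$, $0.2\alpha_{t+1}$, $-0.3\alpha_{t+2}$, followed by zeros. Their partial sums are positive, and their total is at least $0.1\alpha_{t+2}$. Hence $\lambda_t\ge0$ and $\pi_t(a)\ge1/2$ for all $t$. In fact $\lambda_t\to\infty$, so the iterates converge to the worst policy. ∎

The two failures correspond to two steps of the argument of Bai and Doan (2024). Their final step bounds a weighted average of the gaps from below by the largest gap, where only the smallest is justified. Shortly before their Eq. (10), an inequality derived for the last time at which task $i$ was drawn is summed over all times in the window. This counts every task equally, however often it was actually drawn.

## 6 Appendix

### 6.1 Proof of Lemma 1

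Write $\mathbb E_\mu$ for expectation over $s\sim d_\mu$ and $a\sim\mu(\cdot\mid s)$. For any policies $\mu$ and $\pi$, (1) and (2) give

$$\mathbb E_\mu\big[Q^i_\pi(s,a)-V^i_\pi(s)\big]=\mathbb E_\mu[\mathcal R^i]+(\gamma d_\mu P_\mu-d_\mu)V^i_\pi=\mathbb E_\mu[\mathcal R^i]-(1-\gamma)f^i(\pi).$$

The left side vanishes at $\pi=\mu$. This identifies $\mathbb E_\mu[\mathcal R^i]$ and yields the performance difference identity

$$\mathbb E_\mu\big[Q^i_\pi(s,a)-V^i_\pi(s)\big]=(1-\gamma)\big[f^i(\mu)-f^i(\pi)\big]. \tag{8}$$

Fix $t$ and $s$. Let $q=Q^{i_t}_{\pi_t}(s,\cdot)$ and $p_\theta(a)=\pi_t(a\mid s)e^{\theta q(a)}/Z(\theta)$, where $Z(\theta)$ is the normalizing constant. Thus $p_0=\pi_t(\cdot\mid s)$ and $p_{\eta_t}=\pi_{t+1}(\cdot\mid s)$. For any $g\in[0,H]^{\mathcal A}$, the derivative of $\langle g,p_\theta\rangle$ in $\theta$ is the covariance of $g$ and $q$ under $p_\theta$. Both have variance at most $H^2/4$, so

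$$|\langle g,p_\theta-p_0\rangle|\le\theta H^2/4\qquad(\theta\ge0). \tag{9}$$

Take $g=Q^i_{\pi_t}(s,\cdot)$ and $\theta=\eta_t$ in (9), and average over $s\sim d_{\pi_{t+1}}$. By (8) for the pair $(\pi_{t+1},\pi_t)$, this gives $|y^i_t-y^i_{t+1}|\le\eta_tH^2/4$, the second claim.

Taking $g=q$ in (9) gives $(\ln Z)'(\theta)=\langle q,p_\theta\rangle\le V^{i_t}_{\pi_t}(s)+\theta H^2/4$. Integrating over $[0,\eta_t]$, we find that wherever $\pi_t(a\mid s)>0$,

$$\ln\frac{\pi_{t+1}(a\mid s)}{\pi_t(a\mid s)}=\eta_tq(a)-\ln Z(\eta_t)\ge\eta_t\big[Q^{i_t}_{\pi_t}(s,a)-V^{i_t}_{\pi_t}(s)\big]-\frac{\eta_t^2H^2}{8}.$$

All iterates have the same support and $D_0<\infty$, so we may apply $\mathbb E_\mu$. The left side becomes $D_t-D_{t+1}$. By (8), the right side becomes $\eta_ty_t^{i_t}-\eta_t^2H^2/8$. ∎

### 6.2 Proof of Lemma 2

(a) The partial sums $\sum_{u<t}z_u$ vanish when $t$ is a block boundary. Every $t$ is within $\tau/2$ of a boundary, and $\|z_u\|_1\le2$. Each partial sum therefore has norm at most $\tau$, so $L\le2\tau$. If $\tau=N$ or $N=1$, every block of length $N$ contains each task exactly once.

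(b) Assumption 1 gives $0\le t-\tau^i_t\le\tau-1$ for all $t\ge-1$, so $w_t\le\tau/N$. The weights given to task $i$ through time $t$ telescope to $(\tau^i_t+1)/N$. Hence coordinate $i$ of $z_0+\dots+z_t$ is $(t-\tau^i_t)/N\in[0,\tau/N]$, and $L\le\tau$.

Finally, $w_t\alpha_t^2\le\frac1N\sum_u\alpha_u^2$, where $u$ runs over the interval $(\tau^{i_t}_{t-1},t]$. For each task these intervals are disjoint, so summing over $t\le k$ counts each $u\le k$ at most $N$ times. ∎

### 6.3 Proof of Corollary 5

When $\tau=N$, any $N$ consecutive terms $z_t$ sum to zero. Any $r<N$ consecutive terms have a sum of norm $2r(N-r)/N$. Thus $L\le\tau/2$, with $L=0$ if $N=1$, and so $1+2L\le3\tau/2$. Put

$$C=\frac{3}{16}N\tau H^3,\qquad A_j=\sum_{t=j}^k\alpha_t,\qquad M_j=\frac1{A_j}\sum_{t=j}^k\alpha_t\Delta_t .$$

Apply (6) with $\mu=\pi_j$, for which $D_j=0$ and $y_j=0$. It gives $A_j(M_j-\Delta_j)\le C\sum_{t=j}^k\alpha_t^2\le C\alpha_jA_j$. Therefore, for $j<k$,

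$$M_{j+1}-M_j=\frac{\alpha_j(M_j-\Delta_j)}{A_{j+1}}\le\frac{C\alpha_j^2}{(k-j)\alpha_k}=C\alpha_k\Big(\frac1{j+\tau+1}+\frac1{k-j}\Big).$$

Summing over $0\le j<k$ and using $\alpha_k\le2/S_k$, we get

$$\Delta_k=M_k\le M_0+\frac{2C(1+2\ell)}{S_k}.$$

Next, (6) with $\mu=\pi^\star$ and $j=0$, together with (7) and $L\alpha_0\le\tau$, gives

$$M_0\le\frac{NH(D^\star+\tau)+C(1+4\ell)}{4S_k}.$$

Combining the last two displays,

$$\Delta_k\le\frac{NHD^\star}{4S_k}+\frac{N\tau H^3}{S_k}\Big(\frac{43}{64}+\frac{15}{16}\ell\Big)\le E_k. \qquad∎$$
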